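# Sharp Limits on End-to-end Statistical Service Guarantees from Finite Time Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive service curves of the statistical network calculus describe service on time windows of length $\ell$, and are extended to all times with an assumption on the backlog. This paper studies what the windows alone imply. We consider $H$ nodes in series whose capacities are jointly stationary and, on each window, are distributed like those of independent, identical reference nodes with stationary independent increments. Networks in which each node repeats the service of an upstream node give a lower bound on the worst-case delay. A network service curve that needs no backlog assumption gives an upper bound.

For exponential servers of unit rate, a flow of constant rate $\rho<1$, and a violation probability $\varepsilon\le 1/2$, the bounds locate the window length at which a finite delay bound first exists, up to an additive constant. This length is logarithmic in $H/\varepsilon$. For long paths and windows $\ell=H^{o(1)}$ that exceed it by at least a fixed factor, we find the asymptotic worst-case delay per node explicitly. Its excess over the M/M/1 value is of order $(\ln(H/\varepsilon)/\ell)^{2/3}$.

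## 1 Introduction

The statistical network calculus bounds the delay of a flow by combining probabilistic service guarantees at the nodes of its path. Burchard, Liebeherr and Patek [3] obtained a particularly simple concatenation formula for guarantees that refer only to windows of a fixed length $\ell$. To derive performance bounds from such guarantees, they assume that the backlog either vanishes somewhere in a window or is already known to be small [3, Lemmas 3 and 4]. They speak of a "maximum relevant time scale", and leave open whether the extra assumptions can be removed.

Later work has mostly drawn on information about all time scales. Li, Burchard and Liebeherr [12] obtain a time scale from bounds on busy periods. Ciucu, Burchard and Liebeherr [5] prove delay bounds of order $H\log H$ for a path of $H$ nodes, and this order is attained when packets keep their service times from node to node [2]. Fidler [7] proves bounds of order $H$ for independent nodes, using moment generating functions on intervals of every length. For a single queue, Ryu and Elwalid [15] and Grossglauser and Bolot [10] argue that correlations beyond a finite horizon have little effect on losses. Closest to our question is the work of Meilijson [13], who maximizes last passage times, and thus departure times from queues in series, over all joint laws with given one-dimensional marginals.

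None of these works determines the best end-to-end guarantee that follows from windows of length $\ell$. We give the calculus all the information that a window can hold, namely the joint law of the capacities of all nodes. We take this to be the law of independent, identical nodes with stationary independent increments. Beyond that we assume only stationarity. Let $d^*$ be the smallest delay bound, with violation probability $\varepsilon\le1/2$, that holds for a flow of constant rate $\rho$ in all such networks. No definition of a service curve that depends only on the capacities in a window can yield a smaller bound.

Our lower bounds on $d^*$ come from *echo networks*, where node $h+k$ repeats the service that node $h$ offered $\ell$ time units earlier. No window reveals this dependence. However, a rare shortage of service, which is likely to occur somewhere on a long path, now travels along with the flow. We show that for windows proportional to $L=\ln(H/\varepsilon)$ and short compared with $H$, echo networks are asymptotically the worst case, except possibly for countably many constants of proportionality.

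For exponential servers of unit rate and $\rho<1$, the results are explicit. Let $I=1-\rho+\rho\ln\rho$.

* The bound $d^*$ changes from infinite to finite at $\ell=(L-\frac12\ln L)/I+O(1)$, uniformly in $H$ and $\varepsilon$.
* If $H\to\infty$, $\ell=H^{o(1)}$, and $L/\ell\to\beta\in(0,I)$, then $d^*/H$ converges to an explicit value $\gamma(\beta)$. The function $\gamma$ rises from the M/M/1 value $1/(1-\rho)$ to infinity.
* If instead $L/\ell\to0$, still with $H\to\infty$ and $\ell=H^{o(1)}$, then
$$\frac{d^*}{H}=\frac1{1-\rho}+\frac{1+o(1)}{\rho^{1/3}(1-\rho)^{7/3}}\Bigl(\frac{3L}{4\ell}\Bigr)^{2/3}.$$

Thus, in this model and for fixed $\varepsilon$, the relevant time scale is of order $\ln H$, although the delay itself is of order $H$.

Section 2 describes the model. Section 3 proves the lower and upper bounds for general reference nodes, and Section 4 evaluates them for exponential servers. Section 5 concludes the paper. Two technical lemmas are proved in the appendix.

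## 2 Preliminaries

### 2.1 Capacities and Service Curves

We work in continuous time with nodes of variable capacity [4]. The capacity $C^h(s,t)$ of node $h$ is the mass of $[s,t)$ under a locally finite random measure on the real line. The cumulative arrivals $A=A^1$ are nondecreasing and left-continuous, with $A(0)=0$. The departures from node $h$ are
$$D^h(t)=\inf_{0\le s\le t}\{A^h(s)+C^h(s,t)\},\qquad A^{h+1}=D^h. \tag{1}$$
For $i\le j$, the capacity of nodes $i,\dots,j$ in series is
$$C^{i,j}(s,t)=\inf_{s=t_{i-1}\le t_i\le\dots\le t_j=t}\ \sum_{h=i}^{j}C^h(t_{h-1},t_h). \tag{2}$$
It is nondecreasing in $t$, and it cannot increase when nodes are added at either end. Cutting the partition in Eqn. (2) at a time $u\in[s,t]$ gives
$$C^{i,j}(s,t)=\min_{i\le h\le j}\{C^{i,h}(s,u)+C^{h,j}(u,t)\}. \tag{3}$$
The departures $D=D^H$ from the network satisfy $D(t)=\inf_{0\le s\le t}\{A(s)+C^{1,H}(s,t)\}$.

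Following [3], a function $S$ is an *effective service curve* with violation probability $\varepsilon$ if $\Pr\{D(t)\ge A*S(t)\}\ge1-\varepsilon$ for all $t$, where $A*S(t)=\inf_{0\le s\le t}\{A(s)+S(t-s)\}$. We fix a rate $\rho>0$ and say that the network has *latency* $d$, with violation probability $\varepsilon$, if
$$\Pr\bigl\{\forall s\in[0,t]:\ C^{1,H}(s,t)\ge\rho(t-s-d)\bigr\}\ge1-\varepsilon\qquad\text{for all }t>0. \tag{4}$$
For the flow $A(t)=\rho t$, the event in Eqn. (4) is exactly the event that the delay at time $t$ is at most $d$. For any flow, it implies $D(t)\ge A*S(t)$ with $S(x)=\rho[x-d]_+$. Hence Eqn. (4) holds if and only if this $S$ is an effective service curve for every arrival process. A flow with envelope $\sigma+\rho t$ then has the delay bound $d+\sigma/\rho$.

A *strong effective adaptive service curve* $\mathcal T$ for node $h$ is defined in [3] as follows. For each window of length $\ell$, with probability at least $1-\varepsilon_0$, all subintervals $[s,t]$ satisfy
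$$D^h(t)\ge\min\Bigl\{D^h(s)+\mathcal T(t-s),\ \inf_{s\le u\le t}\{A^h(u)+\mathcal T(t-u)\}\Bigr\}.$$
By Eqn. (1), this holds for all arrivals if each window satisfies
$$\Pr\bigl\{C^h(s,t)\ge\mathcal T(t-s)\text{ for all }[s,t]\text{ in the window}\bigr\}\ge1-\varepsilon_0. \tag{5}$$

### 2.2 Networks Specified on a Window

Let $N^h$, $h\in\mathbb Z$, be independent copies of a capacity process with stationary independent increments. We call these the *reference nodes*. An *exponential server* is a node whose capacity is a Poisson process of unit rate.

A network is *$\ell$-admissible* if it satisfies the following assumptions.

* **(C1)** *Stationarity.* The joint law of $C^1,\dots,C^H$ is invariant under time shifts.
* **(C2)** *Window Law.* On $[0,\ell)$, the capacities $C^1,\dots,C^H$ have the same joint law as $N^1,\dots,N^H$.

An $\ell$-admissible network satisfies every condition of the form (5) that the reference nodes satisfy, for all $\mathcal T$ and $\varepsilon_0$ at once. Its nodes are also independent within every window.

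Let $d^*=d^*(H,\ell,\varepsilon)$ be the infimum of all $d\ge0$ for which Eqn. (4) holds in every $\ell$-admissible network. If there is no such $d$, then $d^*=\infty$. Clearly $d^*$ is nonincreasing in $\ell$. Throughout, we assume $0<\varepsilon\le1/2$ and write $L=\ln(H/\varepsilon)$.

With the notation of Eqn. (2), the capacity of $k+1$ reference nodes and its distribution are
$$X_k(t)=N^{0,k}(0,t),\qquad p_k(t,m)=\Pr\{X_k(t)\le m\}. \tag{6}$$
Eqn. (3) and the independence of increments give
$$p_{k+k'}(t+t',m+m')\ge p_k(t,m)\,p_{k'}(t',m'). \tag{7}$$

## 3 Bounds for General Reference Nodes

### 3.1 Echo Networks

Fix an integer $k\ge0$. In the *echo network with step $k$*, the capacity of node $h$ during $[j\ell,(j+1)\ell)$ is that of $N^{h-jk}$ during $[0,\ell)$, translated by $j\ell$. This defines $C^h$ for all $h\in\mathbb Z$ and all times, and the network consists of nodes $1,\dots,H$. By construction,
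$$C^{h+k}(s+\ell,t+\ell)=C^h(s,t). \tag{8}$$
Periodic repetition is a familiar way to preserve local laws, and Eqn. (8) resembles the helical boundary conditions of lattice models. Here the shift serves to join a stretch of poor service to its own copies.

**Theorem 1 (Lower Bound).** *Let $0\le m<\rho\ell$, and suppose that $p=p_k(\ell,m)>0$.*

1. *If $k=0$ and $p\ge2\varepsilon/H$, then $d^*=\infty$.*
2. *If $k\ge1$, then*
$$d^*\ge\frac{\rho\ell-m}{\rho k}\Bigl(H-(k+1)\Bigl\lceil\frac{2\varepsilon}{p}\Bigr\rceil\Bigr). \tag{9}$$

**Proof.** We first show that echo networks are admissible. We then find one window with poor service, and follow its copies through the network.

*Step 1: Admissibility.* Consider a window of length $\ell$ that starts at $j\ell+u$, where $0\le u<\ell$. In this window, node $h$ uses $N^{h-jk}$ on $[u,\ell)$, followed by $N^{h-(j+1)k}$ on $[0,u)$. As $h$ ranges over $\mathbb Z$, these pieces are independent, since they come from different processes or from disjoint intervals. The array $(C^h)_{h\in\mathbb Z}$ therefore has the reference law on every window, which gives (C2). The array is recovered from any one window by the rule (8), and this rule commutes with time shifts. This gives (C1).

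*Step 2: A probabilistic estimate.* Let $n=\lceil2\varepsilon/p\rceil$. If $k=0$, then $n\le H$ by assumption. If $k\ge1$, we may assume $n(k+1)<H$, since otherwise Eqn. (9) is trivial. Divide the last $n(k+1)$ nodes into $n$ groups of $k+1$ consecutive nodes, and fix an integer $q\ge1$.

The groups are independent on $[(q-1)\ell,q\ell)$. Hence, with probability
$$1-(1-p)^n\ge1-e^{-2\varepsilon}>\varepsilon,$$
the last node $g$ of some group satisfies $C^{g-k,g}((q-1)\ell,q\ell)\le m$. The strict inequality uses $\varepsilon\le 1/2$. Note that $g\ge H-(n-1)(k+1)$.

*Step 3: A deterministic argument.* If $k=0$, let $q$ be arbitrary. If $k\ge1$, let $q=\lceil(H-n(k+1))/k\rceil$. In both cases $g-qk\ge1$. On the event of Step 2,
$$C^{1,H}(0,q\ell)\le\sum_{r=1}^{q}C^{g-rk,\;g-(r-1)k}\bigl((q-r)\ell,(q-r+1)\ell\bigr)\le qm. \tag{10}$$
The first inequality removes the nodes outside $g-qk,\dots,g$ and applies Eqn. (3). The second holds because, by Eqn. (8), every term equals the term with $r=1$.

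Since this event has probability greater than $\varepsilon$, Eqn. (4) with $t=q\ell$ forces $d\ge q(\rho\ell-m)/\rho$. This proves Eqn. (9). For $k=0$, we let $q\to\infty$. $\square$

Theorem 1 remains true if only ergodic networks are allowed. For $k\ge1$, any $k$ consecutive nodes of an echo network have the reference law on the entire time axis. Moreover, periods $j$ and $j'$ use disjoint sets of reference processes once $|j-j'|k\ge H$. The network thus has a finite range of dependence in time, and is ergodic.

For $k=0$, we draw new reference processes after every $Q$ periods, and shift time by a uniform variable on $[0,Q\ell)$. The result is admissible and ergodic. With probability $1-q/Q$, no new draw falls in $[0,q\ell)$. For each $q$, the proof therefore applies when $Q$ is large.

### 3.2 A Network Service Curve from a Single Window

The next theorem extends a guarantee on one window to all times, without an assumption on the backlog.

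**Theorem 2 (Network Service Curve).** *Assume (C1). Let $b>0$ and $\eta>0$, and set*
$$Y=\max_{1\le i\le j\le H}\bigl\{\rho\ell-C^{i,j}(0,\ell)-b(j-i)\bigr\}. \tag{11}$$
*Then the network has latency $d$ with violation probability $\varepsilon'$, where*
$$d=\ell+(H-1)\frac b\rho,\qquad \varepsilon'=E\,[1+Y/\eta]_+. \tag{12}$$

**Proof.** Fix $t$. For $r\ge1$, define $Y_r$ as in Eqn. (11) for the window $[t-r\ell,t-(r-1)\ell)$, and let $Z_r=\max\{Y_r,-\eta\}$. The sequence $(Z_r)$ is bounded and stationary. Let $V$ be the event that $Z_1+\dots+Z_n>0$ for some $n\ge1$.

*Step 1: A deterministic argument.* Let $s\in[0,t]$ and $n=\lfloor(t-s)/\ell\rfloor$. By Eqn. (3), there are nodes $1\le h_n\le\dots\le h_0=H$ such that
$$C^{1,H}(s,t)\ge\sum_{r=1}^nC^{h_r,h_{r-1}}\bigl(t-r\ell,t-(r-1)\ell\bigr)\ge n\rho\ell-b(H-1)-\sum_{r=1}^nZ_r. \tag{13}$$
The first inequality discards the service in $[s,t-n\ell)$. The second uses the definition of $Y_r$, and the fact that the differences $h_{r-1}-h_r$ add up to at most $H-1$. Outside $V$, the right hand side is at least $\rho(t-s-d)$.

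*Step 2: A probabilistic estimate.* For an integrable stationary sequence, the maximal ergodic theorem [8] states that $E[Z_1\mathbf 1_V]\ge0$. Since $1+Z_1/\eta\ge0$, it follows that
$$\Pr(V)\le E\bigl[(1+Z_1/\eta)\mathbf 1_V\bigr]\le E[1+Z_1/\eta]=\varepsilon'.\qquad\square$$

We will use two choices of the parameters. First, let $b=\rho\ell+\eta$. Then only the terms with $i=j$ contribute to $\varepsilon'$, and
$$d\le H\Bigl(\ell+\frac\eta\rho\Bigr),\qquad\varepsilon'\le\sum_{h=1}^HE\Bigl[1+\frac{\rho\ell-C^h(0,\ell)}{\eta}\Bigr]_+. \tag{14}$$
This bound requires no independence between nodes. If each node satisfies Eqn. (5) with $\mathcal T(\ell)>\rho\ell$, then $\eta=\mathcal T(\ell)-\rho\ell$ gives
$$\varepsilon'\le H\varepsilon_0\,\frac{\mathcal T(\ell)}{\mathcal T(\ell)-\rho\ell}.$$
For stationary capacities, the backlog assumption of [3] can thus be replaced by a comparison of the service curve with the arrival rate, as in the deterministic Lemma 1 of [3].

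Second, let $\eta=1$ and assume (C2). A term with $j-i=k$ contributes to $\varepsilon'$ only if $bk<1+\rho\ell$. There are at most $H$ terms for each $k$, and $[1+Y]_+\le1+\rho\ell$. Therefore
$$\varepsilon'\le H(1+\rho\ell)\Bigl(1+\frac{1+\rho\ell}{b}\Bigr)\sup_{k\ge0}\Pr\{X_k(\ell)<\rho\ell+1-bk\}. \tag{15}$$

### 3.3 Optimality on Long Paths

We now show that the two bounds meet. For $\beta>0$, define
$$\Gamma(\beta)=\sup\Bigl\{\frac{\rho t-m}{\rho k}:\ t>0,\ k\in\{0,1,\dots\},\ 0\le m<\rho t,\ p_k(t,m)\ge e^{-\beta t}\Bigr\}. \tag{16}$$
The ratio is infinite for $k=0$, and an empty supremum is zero. The function $\Gamma$ is nondecreasing with values in $[0,\infty]$, so it has at most countably many discontinuities.

**Theorem 3 (Worst-Case Latency per Node).** *Assume that $\Pr\{N^0(0,1)<\rho\}>0$. Let $H\to\infty$, with $\ell=o(H)$ and $L/\ell\to\beta\in(0,\infty)$. Then*
$$\Gamma(\beta-)\le\liminf\frac{d^*}H\le\limsup\frac{d^*}H\le\Gamma(\beta+).$$

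The assumption only excludes reference nodes that always keep up with the flow. Note that $\ell\to\infty$, since $L\ge\ln H$.

**Proof.** *1. Proof of the Lower Bound.* Let $0<\beta'<\beta$, and let $(t,k,m)$ satisfy the conditions in Eqn. (16) for $\beta'$. With $r=\lceil\ell/t\rceil$, monotonicity and Eqn. (7) give
$$p:=p_{rk}(\ell,rm)\ge p_{rk}(rt,rm)\ge e^{-\beta'(\ell+t)}.$$
Hence $\varepsilon/p\le He^{-L+\beta'(\ell+t)}=o(H/\ell)$. Also, $rm<\rho\ell$ for large $\ell$. We apply Theorem 1 with $rk$ and $rm$ in place of $k$ and $m$. If $k=0$, then eventually $d^*=\infty$. If $k\ge1$, then $\liminf d^*/H\ge(\rho t-m)/(\rho k)$. Taking the supremum gives $\liminf d^*/H\ge\Gamma(\beta')$.

*2. Proof of the Upper Bound.* Let $\beta'>\beta$ with $\Gamma(\beta')<\infty$, and let $b>\rho\Gamma(\beta')$. By the assumption and Eqn. (7), there is a time $t_0$ with $c:=p_0(t_0,\rho t_0-1)>0$.

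Suppose that $0\le m<\rho\ell+1-bk$. For the triple $(\ell+t_0,\,k,\,m+\rho t_0-1)$, the ratio in Eqn. (16) exceeds $b/\rho$. This triple must therefore fail the probability condition for $\beta'$, and Eqn. (7) yields
$$c\,p_k(\ell,m)\le p_k(\ell+t_0,\,m+\rho t_0-1)\le e^{-\beta'\ell}.$$
Eqn. (15) now gives $\varepsilon'=O(H\ell^2e^{-\beta'\ell})$, which is eventually below $\varepsilon=He^{-L}$. By Theorem 2, $\limsup d^*/H\le b/\rho$. $\square$

## 4 Explicit Bounds for Exponential Servers

In this section the reference nodes are exponential servers, and $0<\rho<1$. We set
$$I=1-\rho+\rho\ln\rho,\qquad \ell_c=\frac{L-\frac12\ln L}{I}.$$

### 4.1 The Critical Window Length

**Theorem 4 (Critical Window Length).** *There is a constant $K$, depending only on $\rho$, such that the following hold for all $H\ge1$ and $0<\varepsilon\le1/2$.*

1. *If $\ell\le\ell_c-K$, then $d^*=\infty$.*
2. *If $\ell\ge\ell_c+K$, then $d^*\le H(\ell+1/\rho)$.*

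The example behind the first claim has independent nodes. The proof of the second uses only (C1) and the window law of each node separately. Up to the constant $K$, the threshold is thus the same with and without independence between nodes.

**Proof.** Let $\pi_j=e^{-\ell}\ell^j/j!$, and let $m$ be the largest integer strictly below $\rho\ell$. By Stirling's formula, there are constants $c_1,c_2>0$, depending only on $\rho$, such that for all $\ell>0$,
$$c_1f(\ell)\le\pi_m\le c_2f(\ell),\qquad f(\ell)=\frac{e^{-I\ell}}{\sqrt{1+\ell}}.$$
Since $p_0(\ell,m)\ge\pi_m$, Theorem 1 gives $d^*=\infty$ whenever $c_1f(\ell)\ge2e^{-L}$.

For the upper bound, note that $\pi_{j-1}\le\rho\pi_j$ for $1\le j\le m$, and that $\pi_{m+1}\le\pi_m/\rho$. Since $\rho\ell\le m+1$, we obtain
$$E[1+\rho\ell-X_0(\ell)]_+\le\sum_{i=0}^{m+1}(i+1)\,\pi_{m+1-i}\le\frac{\pi_m}{\rho(1-\rho)^2}.$$
By Eqn. (14) with $\eta=1$, we have $d^*\le H(\ell+1/\rho)$ whenever $c_2f(\ell)\le\rho(1-\rho)^2e^{-L}$.

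Finally, $e^Lf(\ell_c)=\sqrt{L/(1+\ell_c)}$ lies between two positive constants for $L\ge\ln2$, and $f(\ell+x)\le e^{-Ix}f(\ell)$ for $x\ge0$. Both claims follow for sufficiently large $K$. $\square$

### 4.2 The Latency above the Critical Length

For $0<z<w<1$, we write
$$\theta=\ln\frac wz,\qquad\psi=\ln\frac{1-z}{1-w}.$$
For $0<\beta<I$, we define
$$\gamma(\beta)=\min\Bigl\{\frac{\psi}{\rho\,\theta}:\ 0<z<w<1,\ \ w-z-\rho\theta\ge\beta\Bigr\}. \tag{17}$$

The connection between $\gamma$ and the capacities $X_k$ is made by the function
$$J(m,k,t)=\int_0^1\Bigl[t-\frac mu-\frac k{1-u}\Bigr]_+du,\qquad m,k,t>0.$$
It is convex and homogeneous of degree one. It is symmetric and nonincreasing in $m$ and $k$, and it vanishes exactly when $t\le(\sqrt m+\sqrt k)^2$. Restricting the integral to $[z,w]$ shows that
$$J(m,k,t)\ge(w-z)t-m\theta-k\psi. \tag{18}$$

**Lemma 1.** *For integers $m,k\ge0$ and $t>0$,*
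$$p_k(t,m)\le e^{-J(m+1,k+1,t)}. \tag{19}$$
*If $m,k\ge1$ and $m+k\le t$, then also*
$$p_k(t,m)\ge\frac{e^{-J(m,k,t)}}{200\,t^2}. \tag{20}$$

The function $J$ is the known upper tail rate function of exponential last passage percolation [11, 16]. Eqn. (19) is taken from [6], where it is derived from an identity of Rains. Sharp moderate deviation estimates are given in [1]. We need one lower bound that covers both moderate and large deviations, and give a short proof of Eqn. (20) in Appendix A.

**Lemma 2.** *For $0<\beta<I$, the minimum in Eqn. (17) is attained. Let $(z,w)$ be a minimizer, and set $y=zw$ and $\kappa=(1-z)(1-w)$.*

1. *$J(y,\kappa,1)=\beta$ and $\rho-y=\rho\kappa\,\gamma(\beta)$.*
2. *The function $\gamma$ is continuous, nondecreasing, and greater than $1/(1-\rho)$. It tends to infinity as $\beta\to I$. As $\beta\to0$,*
$$\gamma(\beta)-\frac1{1-\rho}\sim\frac{(3\beta/4)^{2/3}}{\rho^{1/3}(1-\rho)^{7/3}}. \tag{21}$$
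3. *For each $\beta_1<I$, both $z$ and $1-w$ are bounded away from zero, uniformly over $0<\beta\le\beta_1$.*

Appendix B contains the proof. We can now state the main result of this section.

**Theorem 5 (Latency of Exponential Servers).** *Fix $\beta_0\in(0,I)$. There are constants $K$ and $\ell_0$, depending only on $\rho$ and $\beta_0$, such that for $\ell\ge\ell_0$ and $4\ln\ell<L\le\beta_0\ell$,*
$$H\gamma\Bigl(\frac{L-4\ln\ell}{\ell}\Bigr)-K\Bigl(\ell+\frac H\ell\Bigr)\ \le\ d^*\ \le\ H\gamma\Bigl(\frac{L+4\ln\ell}{\ell}\Bigr)+\ell. \tag{22}$$
*In particular, if $H\to\infty$ with $\ell=H^{o(1)}$ and $L\le\beta_0\ell$, then*
$$\frac{d^*}H-\frac1{1-\rho}\ \sim\ \gamma\Bigl(\frac L\ell\Bigr)-\frac1{1-\rho}. \tag{23}$$

Eqns. (21) and (23) give the two asymptotic formulas stated in the introduction.

**Proof.** Let $\beta_\pm=(L\pm4\ln\ell)/\ell$. For large $\ell_0$, both values lie in $(0,(\beta_0+I)/2]$. By Lemma 2, the corresponding values of $\theta$, $\psi$ and $\gamma$ are bounded, while $\kappa$, $\rho-y$ and $1-y-\kappa=z(1-w)+w(1-z)$ are bounded away from zero. All implied constants below depend only on $\rho$ and $\beta_0$.

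*Step 1: The upper bound.* Take a minimizer for $\beta_+$, and let $b=\psi/\theta=\rho\gamma(\beta_+)$, so that $b>\rho$. If $m$ is an integer with $0\le m\le\rho\ell+1-bk$, then
$$J(m+1,k+1,\ell)\ge(w-z-\rho\theta)\ell+k(b\theta-\psi)-2\theta-\psi\ge\beta_+\ell-2\theta-\psi.$$
The first inequality uses Eqn. (18). The second uses the choice of $b$ and the constraint in Eqn. (17). By Eqns. (15) and (19),
$$\varepsilon'=O\bigl(H\ell^2e^{-\beta_+\ell}\bigr)=O(\varepsilon/\ell^2).$$
For large $\ell_0$ this is at most $\varepsilon$, and Theorem 2 gives the upper bound in Eqn. (22).

*Step 2: The lower bound.* Take a minimizer for $\beta_-$, and let $k=\lceil\kappa\ell\rceil$ and $m=\lceil y\ell\rceil$. For large $\ell_0$, we have $m<\rho\ell$ and $m+k\le\ell$. The first part of Lemma 2 gives
$$J(m,k,\ell)\le\ell J(y,\kappa,1)=L-4\ln\ell,\qquad\frac{\rho\ell-m}{\rho k}=\gamma(\beta_-)+O(1/\ell).$$
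By Eqn. (20), $p=p_k(\ell,m)\ge\varepsilon\ell^2/(200H)$. Since $k+1\le\ell$, it follows that
$$(k+1)\lceil2\varepsilon/p\rceil\le\ell+400H/\ell.$$
Inserting these estimates into Eqn. (9) gives the lower bound in Eqn. (22).

*Step 3: Conclusion.* Let $H\to\infty$ as stated, and write $\beta=L/\ell$. Since $L\ge\ln H$, we have $\ell\to\infty$ and $\ln\ell=o(L)$. Thus Eqn. (22) applies, and $\beta_\pm/\beta\to1$. By the continuity of $\gamma$ and Eqn. (21),
$$\gamma(\beta_\pm)-\frac1{1-\rho}\sim\gamma(\beta)-\frac1{1-\rho}.$$
The right hand side is at least a constant multiple of $\beta^{2/3}\ge\ell^{-2/3}$. The remaining errors in $d^*/H$ are $O(\ell/H+1/\ell)=o(\ell^{-2/3})$, which proves Eqn. (23). $\square$

For comparison, consider the reference network itself. With $x=H/(1-\rho)^2$, Rost's law of large numbers [14] gives $X_{H-1}(x)/x\to\rho^2$ in probability. For fixed $\varepsilon$, Eqn. (4) with $t=x$ then forces a latency of at least $(1-o(1))H/(1-\rho)$. Combining this with Theorem 5 and the monotonicity of $d^*$ in $\ell$, we find for fixed $\varepsilon$ and $H\to\infty$ that
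$$d^*\sim\frac H{1-\rho}\qquad\text{if and only if}\qquad\frac{\ell}{\ln H}\to\infty.$$
In contrast, when the backlog assumptions of [3] are applied to the whole path, they imply, together with the adaptive guarantee, a delay of at most $\ell$ with high probability. Used in this way, they require windows of order at least $H$.

## 5 Conclusions

We have bounded the end-to-end guarantees that can be derived from the service on finite windows in stationary networks. Echo networks limit every calculus that uses only this information, even if it knows that the nodes are independent within each window. The network service curve of Theorem 2 approaches this limit on long paths, under the conditions of Theorems 3 and 5, and needs no assumption on the backlog. For exponential servers, we have found the critical window length up to an additive constant, and the asymptotic cost of a finite window above it.

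Our upper bounds use stationarity, and our construction uses the independent increments of the reference nodes. We have not treated Markov-modulated reference nodes. We have also not determined the correction term when $\varepsilon$ is fixed and $\ell$ grows like a power of $H$.

## APPENDIX

## A Proof of Lemma 1

Consider $k+1$ exponential servers in series, with infinitely many customers waiting at the first server and none at the others. The number of departures from the last server in $[0,t)$ has the law of $X_k(t)$. The departure time of customer $m+1$ has the law of the last passage time $G(m+1,k+1)$, the largest sum of independent unit exponential weights along an up-right lattice path from $(1,1)$ to $(m+1,k+1)$ [9]. Hence
$$p_k(t,m)=\Pr\{G(m+1,k+1)\ge t\}.$$
Lemma 3.2 of [6] states that $\Pr\{G(M,N)\ge t\}\le e^{-J(M,N,t)}$ for all $M,N\ge1$. This is Eqn. (19).

To prove Eqn. (20), we may assume by symmetry that $\alpha=m-k\ge0$.

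*Step 1: Reduction to one Laguerre function.* By [11, Proposition 1.4], $G(m+1,k+1)$ has the law of the largest of $k+1$ points in $(0,\infty)$ whose joint density is proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_ix_i^\alpha e^{-x_i}.$$
The monic Laguerre polynomials satisfy $P_0=1$, $P_1=x-\alpha-1$, and
$$P_{j+1}=(x-2j-\alpha-1)P_j-j(j+\alpha)P_{j-1}. \tag{24}$$
The functions $\varphi_j(x)=P_j(x)\bigl(x^\alpha e^{-x}/(j!\,(j+\alpha)!)\bigr)^{1/2}$ are orthonormal on $(0,\infty)$. We have
$$1-p_k(t,m)=\det\Bigl(\int_0^t\varphi_i\varphi_j\,dx\Bigr)_{0\le i,j\le k}\le\int_0^t\varphi_k^2\,dx. \tag{25}$$
The equality is Andréief's identity. The inequality is Hadamard's inequality for a positive semidefinite matrix whose diagonal entries are at most one. Thus $p_k(t,m)\ge\int_t^\infty\varphi_k^2\,dx$.

*Step 2: A pointwise bound.* Fix $x>(\sqrt m+\sqrt k)^2$. For $1\le s\le k$, let $F(s)=J(s+\alpha,s,x)$. The integrand defining $F(s)$ is positive on an interval $(z,w)$, where $xzw=s+\alpha$ and $x(1-z)(1-w)=s$. It follows that $\lambda(s):=xw(1-z)$ and $xz(1-w)$ are the larger and the smaller root of
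$$\lambda^2-(x-2s-\alpha)\lambda+s(s+\alpha)=0. \tag{26}$$
Differentiating under the integral gives
$$-F'(s)=\ln\frac{w(1-z)}{z(1-w)}=\ln\frac{\lambda(s)^2}{s(s+\alpha)}.$$
When $s$ increases by one, the sum of the roots of Eqn. (26) drops by two and the discriminant decreases. Hence $\lambda(j+1)\le\lambda(j)-1$ for $1\le j<k$.

We claim that $r_j:=P_j(x)/P_{j-1}(x)\ge\lambda(j)$ for $1\le j\le k$. For $j=1$, this holds because $\lambda(1)\le x-\alpha-2$. If it holds for some $j<k$, then Eqns. (24) and (26) give
$$r_{j+1}\ge x-2j-\alpha-1-\frac{j(j+\alpha)}{\lambda(j)}=\lambda(j)-1\ge\lambda(j+1).$$
The claim implies that $\varphi_j(x)^2\ge e^{-F'(j)}\varphi_{j-1}(x)^2$. By convexity, $-F'(j)\ge F(j)-F(j+1)$ for $j<k$, and also $-F'(k)\ge0$. Multiplying over $j$, we obtain
$$\varphi_k(x)^2\ge\frac{x^\alpha e^{-x}}{\alpha!}\,e^{F(1)-F(k)}.$$
Since $x>\alpha+2$, we can use Eqn. (18) with $z=(\alpha+1)/x$ and $w=1-1/x$ to get
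$$F(1)\ge x-\alpha-2-(\alpha+1)\ln\frac x{\alpha+1}-\ln x.$$
Together with $\alpha!\le(\alpha+1)^{\alpha+1}e^{-\alpha}$, this yields
$$\varphi_k(x)^2\ge e^{-2}x^{-2}e^{-J(m,k,x)}. \tag{27}$$

*Step 3: Conclusion.* Let $t'=\max\{t,(\sqrt m+\sqrt k)^2\}$. Then $J(m,k,t')=J(m,k,t)$, and $t'+1\le3t$ because $2\le m+k\le t$. For $x\in(t',t'+1)$, we have $J(m,k,x)\le J(m,k,t)+1$. Integrating Eqn. (27) over this interval proves Eqn. (20), since $9e^3<200$. $\square$

## B Proof of Lemma 2

*Step 1: Existence of a minimizer.* The constraint in Eqn. (17) is $g(z,w)\ge\beta$, where
$$g(z,w)=\int_z^w\Bigl(1-\frac\rho u\Bigr)du.$$
Since $g(\rho,1)=I>\beta$, feasible pairs exist. Each feasible pair has $w-z\ge\beta$ and $\rho\theta\le1$, so that
$$z\ge\beta e^{-1/\rho},\qquad\frac\psi{\rho\theta}\ge\psi\ge\ln\frac\beta{1-w}. \tag{28}$$
The feasible pairs with objective at most a given value therefore form a compact set, and the minimum is attained.

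*Step 2: The first claim.* Let $b=\rho\gamma(\beta)$. The function
$$\psi-b\theta=\int_z^w\Bigl(\frac1{1-u}-\frac bu\Bigr)du$$
is nonnegative on the feasible set and vanishes at the minimizer. The gradient of $g$ is nonzero, since $z\ne w$. Hence there is a Lagrange multiplier $\mu\ge0$ with
$$\frac1{1-u}-\frac bu=\mu\Bigl(1-\frac\rho u\Bigr)\qquad\text{for }u=z\text{ and }u=w.$$
The left hand side has only one zero. Thus $\mu>0$, and $g(z,w)=\beta$.

Set $\kappa=1/\mu$ and $y=\rho-b\kappa$. Then $y/u+\kappa/(1-u)=1$ at $u=z$ and $u=w$. This gives the polynomial identity
$$u(1-u)-y(1-u)-\kappa u=(u-z)(w-u). \tag{29}$$
Setting $u=0$ and $u=1$ shows that $y=zw$ and $\kappa=(1-z)(1-w)$, as in the statement of the lemma. By Eqn. (29), the integrand of $J(y,\kappa,1)$ is positive exactly on $(z,w)$. Hence
$$J(y,\kappa,1)=w-z-y\theta-\kappa\psi=w-z-\rho\theta=\beta.$$

*Step 3: A dual formula.* Suppose that $y',\kappa'>0$ satisfy $J(y',\kappa',1)\le\beta$. Eqn. (18), applied at the minimizer, gives $\beta\ge\beta+\theta(\rho-y'-b\kappa')$. Thus $(\rho-y')/(\rho\kappa')\le\gamma(\beta)$, with equality for the values from Step 2.

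Eqn. (29) holds for every pair $z<w$ if $y=zw$ and $\kappa=(1-z)(1-w)$. Evaluating it at $u=\rho$ gives
$$\frac{\rho-y}{\rho\kappa}=\frac1{1-\rho}+\frac{(\rho-z)(w-\rho)}{\rho(1-\rho)\kappa}.$$
We conclude that
$$\gamma(\beta)-\frac1{1-\rho}=\max\Bigl\{\frac{(\rho-z)(w-\rho)}{\rho(1-\rho)(1-z)(1-w)}:\ \int_z^w\frac{(u-z)(w-u)}{u(1-u)}\,du\le\beta\Bigr\}, \tag{30}$$
where $0<z<w<1$. Every minimizer in Eqn. (17) is a maximizer in Eqn. (30). A short interval around $\rho$ gives a positive value, so $\gamma(\beta)>1/(1-\rho)$, and every maximizer has $z<\rho<w$.

*Step 4: The remaining claims.* By Eqn. (17), $\gamma$ is nondecreasing. It is right-continuous, because a small increase of $w>\rho$ strictly increases $g$. It is left-continuous, because a small contraction of $[z,w]$ strictly decreases the integral in Eqn. (30). As $\beta\to I$, the constraint $g\ge\beta$ forces $w\to1$, and $\gamma(\beta)\to\infty$ by Eqn. (28).

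The integral in Eqn. (30) is at least $\frac23(w-z)^3$. As $\beta\to0$, the feasible pairs with $z<\rho<w$ therefore converge uniformly to $(\rho,\rho)$. For these pairs the integral equals
$$(1+o(1))\,\frac{(w-z)^3}{6\rho(1-\rho)}.$$
Moreover, $(\rho-z)(w-\rho)\le(w-z)^2/4$, with equality when $\rho$ is the midpoint of $[z,w]$. The maximum in Eqn. (30) is thus asymptotic to
$$\frac{(6\rho(1-\rho)\beta)^{2/3}}{4\rho(1-\rho)^3},$$
which is Eqn. (21).

For small $\beta$, the third claim follows from $z,w\to\rho$. For the remaining $\beta\le\beta_1$, it follows from Eqn. (28), which gives $z\ge\beta e^{-1/\rho}$ and $1-w\ge\beta e^{-\gamma(\beta_1)}$. $\square$

## References

[1] J. Baslingker, R. Basu, S. Bhattacharjee, and M. Krishnapur. Optimal tail estimates in β-ensembles and applications to last passage percolation. arXiv:2405.12215, 2024.

[2] A. Burchard, J. Liebeherr, and F. Ciucu. On superlinear scaling of network delays. *IEEE/ACM Transactions on Networking*, 19(4), 2011.

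[3] A. Burchard, J. Liebeherr, and S. Patek. A calculus for end-to-end statistical service guarantees. Technical Report CS-2001-19, University of Virginia. arXiv:cs/0205001, 2002.

[4] C. S. Chang. *Performance Guarantees in Communication Networks*. Springer, 2000.

[5] F. Ciucu, A. Burchard, and J. Liebeherr. Scaling properties of statistical end-to-end bounds in the network calculus. *IEEE Transactions on Information Theory*, 52(6), 2006.

[6] E. Emrah, C. Janjigian, and T. Seppäläinen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285, 2020.

[7] M. Fidler. An end-to-end probabilistic network calculus with moment generating functions. In *Proceedings of IEEE IWQoS*, 2006.

[8] A. M. Garsia. A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, 14, 1965.

[9] P. W. Glynn and W. Whitt. Departures from many queues in series. *Annals of Applied Probability*, 1(4), 1991.

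[10] M. Grossglauser and J.-C. Bolot. On the relevance of long-range dependence in network traffic. *IEEE/ACM Transactions on Networking*, 7(5), 1999.

[11] K. Johansson. Shape fluctuations and random matrices. *Communications in Mathematical Physics*, 209, 2000.

[12] C. Li, A. Burchard, and J. Liebeherr. A network calculus with effective bandwidth. *IEEE/ACM Transactions on Networking*, 15(6), 2007.

[13] I. Meilijson. Convex bounds for last passage percolation with dependent identically distributed weights. arXiv:2603.22541, 2026.

[14] H. Rost. Non-equilibrium behaviour of a many particle process: Density profile and local equilibria. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 58, 1981.

[15] B. K. Ryu and A. Elwalid. The importance of long-range dependence of VBR video traffic in ATM traffic engineering: Myths and realities. In *Proceedings of ACM SIGCOMM*, 1996.

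[16] T. Seppäläinen. Coupling the totally asymmetric simple exclusion process with a moving interface. *Markov Processes and Related Fields*, 4, 1998.
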